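# Adaptive Hypergraphon Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic games on large dense hypergraphs in which vertices, edges and hyperedges all carry states and may all act strategically, so that the hypergraph evolves with the play. For every sequence of hypergraphs with convergent subhypergraph densities, we prove that mean field equilibria exist and are exactly the limits of approximate Nash equilibria in local policies. The approximation holds for every agent, and against deviations that observe the whole system. It requires no continuity of the hypergraphon or the policy, and no ordering of the vertices. This strengthens the approximate Nash theorem of Cui, KhudaBukhsh and Koeppl. For sampled hypergraphs and finite horizons, the expected gain from deviating is $O(N^{-1/2})$ for each agent and $O(\sqrt{\log N/N})$ for the worst agent. Both orders are optimal.

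> In many systems with group interactions, the groups change in response to what their members do. Contacts are dropped, teams dissolve, and the fate of a group depends on the groups that overlap it. Describing such overlaps requires the higher coordinates of a hypergraphon, which existing mean field games average out. We give a mean field game that retains them and show that it describes strategic behavior on any convergent sequence of dense hypergraphs.

## I. INTRODUCTION

Mean field games [2, 3] replace a game among many weakly interacting agents by a control problem and a consistency condition. Graphons make it possible to keep a network in the limit [4–7], and Cui, KhudaBukhsh and Koeppl [1] extended the discrete-time theory to multi-layer hypergraphs. Their main approximation result [1, Corollary 2] assumes cut norm convergence to a blockwise Lipschitz hypergraphon and a piecewise Lipschitz equilibrium policy. It concludes that all but a small fraction of the vertices gain little by switching to another policy based on their own state. The hypergraph is fixed, and edge states, adaptive networks and general motifs are left open. The cut norm hypothesis also excludes basic examples, such as the triangles of a random graph (Section IV A).

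More is known for graphs. Lacker and Soret [7] obtain an averaged Nash property without continuity of the graphon, for interactions through costs. The discrete-time theory has been extended to sparse and colored directed graphs [8], and to interactions through actions [9], where the Nash property is again proved for most agents under a Lipschitz policy. Equilibria of one-shot graphon games have been characterized as limits along suitably chosen networks [10]. In these works the network is exogenous. Mean field limits of adaptive graphs are known without strategic agents [11–13], and Dayanıklı and Laurière [14] formulate a network formation game directly in the continuum. We know of no approximation theorem for games on adaptive hypergraphs, or for games on general convergent hypergraph sequences.

Our contributions are the following. (i) We define a mean field game with agents on all tuples of bounded length, and prove existence of equilibria for every measurable hypergraphon, up to equivalence. (ii) On any prescribed convergent sequence of hypergraphs, we show that every such equilibrium is a limit of profiles that are approximately optimal for all agents under full information. We also prove the converse. (iii) In the model of [1], we remove both continuity hypotheses and the exceptional agents. (iv) We determine the optimal rates for sampled hypergraphs.

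Section II introduces the model, Section III states the results, and Section IV gives examples and lower bounds. The remaining proofs are in the Appendix.

*Notation. Fix $k\ge2$ and let $N\ge 2k$. Write $[n]=\{1,\dots,n\}$, $\iota_n=(1,\dots,n)$ and $\mathbb I=[0,1]$. Tuples always have distinct entries, and $f\subset e$ means that every entry of $f$ occurs in $e$. Let $\mathcal T(V)$ be the set of tuples in $V$ of lengths $1,\dots,k$, and $\mathcal T_n=\mathcal T([n])$. An array on $V$ is a family $Y=(Y^e)_{e\in\mathcal T(V)}$. For a tuple $v$ of any length $n$, the array $Y[v]$ on $[n]$ is given by $Y[v]^a=Y^{v\circ a}$. An extension $\hat e$ of $e$ is a $k$-tuple that begins with $e$. We write $\operatorname{avg}$ for uniform averages, $\mathcal P(\cdot)$ for probability measures and $\|\cdot\|$ for the $L_1$ norm.*

## II. MATHEMATICAL MODEL

Fix a finite set $\mathbb X$. A *hypergraph* on $[N]$ is an $\mathbb X$-valued array $H$, whose entries we call colors. Multi-layer hypergraphs of rank at most $k$ are the case in which $H^e$ lists the layers containing the set of entries of $e$.

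Let $(\alpha_A)$ be independent uniform *labels* in $\mathbb I$, indexed by the non-empty finite subsets of $\mathbb N$. For an $r$-tuple $e$, put $\alpha[e]=(\alpha_{\{e_j:\,j\in A\}})_{\emptyset\ne A\subseteq[r]}$. A *hypergraphon* $W$ is a family of Borel maps $W_1,\dots,W_k$, with $W_r$ defined on $\mathbb I^{2^r-1}$ and taking values in a compact metric space. It generates the random array
$$G^e=W_{|e|}(\alpha[e]),\qquad e\in\mathcal T(\mathbb N).$$
Its *$N$-sample* is $G[\iota_N]$. Two hypergraphons are *equivalent* if their arrays have the same law. An $r$-uniform hypergraphon $V$ in the sense of [1] corresponds to $W_r=\mathbf 1\{\alpha_{[r]}\le V\}$.

Arrays $Y_N$ on $[N]$ *converge* to $W$ if, for every $n$, the array $Y_N[v]$ at a uniformly random $n$-tuple $v$ converges in law to $G[\iota_n]$. For uniform hypergraphs, this is the convergence of subhypergraph densities studied by Elek and Szegedy [15].

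**Assumption 1.** The hypergraphs $H_N$ converge to a hypergraphon $W$.

Every sequence of arrays with values in a compact metric space has a convergent subsequence. Indeed, along a subsequence the laws of $Y_N[v]$ converge for all $n$. The limit array is exchangeable, and its restrictions to disjoint vertex sets are independent. The Aldous–Hoover theorem states that every array with these two properties has the law of one generated by a hypergraphon [17, Theorem 7.22 and Lemma 7.35].

### A. Finite Hypergraph Game

Every tuple $e\in\mathcal T_N$ is an agent, with a state $X^e_t\in\mathbb X$ and an action $U^e_t$ in a finite set $\mathbb U$. Time runs over $\mathbb T=\{0,\dots,T-1\}$ with discount $\gamma\in(0,1]$, or over $\mathbb T=\mathbb N_0$ with $\gamma\in(0,1)$. Put $Z_t=(X_t,U_t)$ and $\mathbb S_n=(\mathbb X\times\mathbb U)^{\mathcal T_n}$. The neighborhood of $e$ is summarized by the distribution of all $k$-vertex motifs rooted at $e$,
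$$\nu^e_t=\operatorname{avg}_{\hat e}\,\delta_{Z_t[\hat e]}\in\mathcal P(\mathbb S_k).$$
The initial states $X_0^e\sim\mu_0(\cdot\mid H^e)$ are independent. At each time, the agents act simultaneously and then make conditionally independent transitions. Transitions and objectives are
$$X^e_{t+1}\sim P_t(\cdot\mid Z_t[e],\nu^e_t),\qquad J^e=\mathbb E\sum_{t\in\mathbb T}\gamma^tR_t(Z_t[e],\nu^e_t).\tag{1}$$
Both $P_t$ and $R_t$ may depend on the length of $e$. An undirected hyperedge can be represented by one of its orderings, singled out by its color.

A *strategy* of $e$ draws $U_t^e$, with private randomness, from a law depending on the entire history $(Z_{<t},X_t)$. A *local policy* uses only $(Z_{<t}[e],X_t[e])$. For a vertex, this is its own history. The local policies of an $r$-tuple form a countable product of simplices $\Pi_r$, which is compact and metrizable. A *profile* $\pi$ assigns a local policy to each agent, and we call $Y=(H,\pi)$ a *marked hypergraph*. The *regret* of $e$ is
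$$\Delta^e=\sup_\sigma J^e(\sigma,\pi^{-e})-J^e(\pi),$$
where $\sigma$ ranges over all strategies. We write $\Delta^e_{\rm loc}$ when it ranges over local policies only.

**Definition 1.** A profile is an *$\varepsilon$-Nash equilibrium* if $\Delta^e\le\varepsilon$ for every $e\in\mathcal T_N$.

### B. Hypergraphon Mean Field Game

One action of a vertex may affect all hyperedges containing it. Hence $\nu^e_t$ stays random as $N\to\infty$, and it responds to deviations of $e$. We therefore describe it as a function of the local history.

A *field* for an $r$-tuple is a sequence of maps $\phi_t:\mathbb S_r^{t+1}\to\mathcal P(\mathbb S_k)$. Given a marked hypergraph $Y$ and an array $\phi$ of fields, the *decoupled system* is (1) with $\nu_t^e$ replaced by $\phi^e_t(Z_{\le t}[e])$. Its restriction to any vertex set evolves autonomously, and restrictions to disjoint sets are independent. Let $\bar J^e(\sigma)$ be the objective of $e$ in this system when it uses the local policy $\sigma$, and let
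$$\bar\Delta^e=\max_{\sigma\in\Pi_{|e|}}\bar J^e(\sigma)-\bar J^e(\pi^e).$$
This quantity depends only on $(Y[e],\phi[e])$.

For $h\in\mathbb S_{|e|}^{t+1}$, run the decoupled system on $\hat e$, but overwrite the states and actions of all agents $f\subset e$ by $h$. Denote the resulting law of $Z_t[\hat e]$ by $F_t(Y[\hat e],\phi[\hat e];h)$. It is defined for every $h$ and involves the fields only at times before $t$.

A *marked hypergraphon* is a hypergraphon whose $r$-th component takes values in $\mathbb X\times\Pi_r$. If $G$ is its array, its *mean field* is defined recursively in $t$ by
$$\phi^e_t(h)=\mathbb E\big[F_t(G[\hat e],\phi[\hat e];h)\,\big|\,\alpha[e]\big].\tag{2}$$
The expectation integrates out the remaining labels of $\hat e$, so $\phi^e$ is a Borel function of $\alpha[e]$.

**Definition 2.** A *hypergraphon mean field equilibrium* (HMFE) for $W$ is a marked hypergraphon $(W',\boldsymbol\pi)$ such that $W'$ is equivalent to $W$ and, under its mean field, $\bar\Delta^e=0$ almost surely for every $e$.

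Passing to $W'$ does not affect the finite games, since $H_N$ converges to $W$ if and only if it converges to $W'$. The following assumption is in force throughout.

**Assumption 2.** We have $|R_t|\le M$, and $P_t,R_t$ are $L$-Lipschitz in $\nu$, uniformly in their other arguments and in $t$.

**Remark 1.** The model of [1], which we call the *fixed hypergraph model*, has layers $d$ of uniformity $2\le k_d\le k$. Tuples of length at least two keep their color as their state and receive no reward. Vertices have a common initial law and see $\nu$ only through a linear map $\Lambda$. Here $\Lambda_d\nu(x_2,\dots,x_{k_d})$ is the $\nu$-probability that $\iota_{k_d}$ lies in layer $d$ and that vertices $2,\dots,k_d$ have the given states. For a vertex with label $\alpha$, applying $\Lambda_d$ to (2) gives
$$\nu^\alpha_{t,d}=\int W_d(\alpha,\boldsymbol\beta)\bigotimes_{j=2}^{k_d}\mu_t^{\beta_j}\,d\boldsymbol\beta,\tag{3}$$
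where $W_d$ now denotes the hypergraphon of layer $d$ and $\mu^\beta_t$ is the state law at label $\beta$. An equilibrium in [1] is a measurable family of Markov policies $\pi^\alpha$ that are optimal against $\nu^\alpha$ and generate $\mu^\alpha$. Each is an HMFE in the above sense. The finite game of [1] multiplies $\Lambda_d$ by $(N-1)\cdots(N-k_d+1)/N^{k_d-1}$, and we keep this normalization in Corollary 1.

## III. THEORETICAL RESULTS

We write $C\ge1$ for constants depending only on $k,|\mathbb X|,|\mathbb U|,L,M$. Errors are expressed through
$$\omega(x)=C\sum_{t\in\mathbb T}\gamma^t\min\{1,C^tx\}.$$
For a finite horizon, $\omega(x)=O(x)$. For an infinite horizon, $\omega(x)=O(x^\theta)$ for every $\theta\in(0,1]$ with $\gamma C^\theta<1$.

### A. Existence of equilibria

The right side of (2) multiplies the policies of overlapping tuples, and such products are not weakly continuous. This obstructs the usual fixed point argument on a space of policies. We obtain equilibria from finite games instead.

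**Theorem 1.** *Every $\mathbb X$-valued hypergraphon has an HMFE.*

### B. Approximation properties

We first show that dynamics and regrets pass to the limit. The first assertion is the adaptive counterpart of [1, Theorem 2].

**Theorem 2.** *Let $(H_N,\pi_N)$ converge to a marked hypergraphon with array $G$ and mean field $\phi$. Let $\mu_{n,t}$ be the law of $Z_{\le t}[\iota_n]$ in the decoupled system of $(G,\phi)$, averaged over the labels. Then, in the finite games, for all $n$, $t$ and $r\le k$,*
$$\operatorname{avg}_{|v|=n}\delta_{Z_{\le t}[v]}\to\mu_{n,t}\ \text{ in probability},\qquad \operatorname{avg}_{|e|=r}\Delta^e\to\mathbb E\,\bar\Delta^{\iota_r}.$$
*The same holds with $\Delta^e_{\rm loc}$, and along subsequences.*

Our main result characterizes the mean field equilibria on any given convergent sequence.

**Theorem 3.** *Under Assumption 1, the following are equivalent for a marked hypergraphon $(W',\boldsymbol\pi)$.*

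*(a) It is an HMFE for $W$.*

*(b) There are $\varepsilon_N\to0$ and $\varepsilon_N$-Nash equilibria $\pi_N$ on $H_N$ such that $(H_N,\pi_N)\to(W',\boldsymbol\pi)$.*

*(c) Along a subsequence, there are profiles $\pi_N$ such that $(H_N,\pi_N)\to(W',\boldsymbol\pi)$ and $\operatorname{avg}_{|e|=r}\Delta^e_{\rm loc}\to0$ for every $r\le k$.*

The implication (a)⇒(b) has two steps. First, $H_N$ carries no labels at which $\boldsymbol\pi$ could be evaluated. We assign each agent a policy according to how it is attached to a common random set of reference vertices. Second, the few agents with large regret must be corrected without disturbing the others. This needs care, because a small fraction of all pairs can include every pair at a given vertex.

For the fixed hypergraph model, we can use the hypothesis and the profiles of [1] directly. Let $W_d^N$ be the step function of layer $d$, in which vertex $i$ occupies $((i-1)/N,i/N]$. The cut norm of [1, 16] is $\|V\|_\square=\sup|\int V\prod_{i=1}^{k_d}u_i|$, where $u_i$ ranges over symmetric $\mathbb I$-valued functions of the labels $\alpha_A$ with $A\subseteq[k_d]\setminus\{i\}$.

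**Corollary 1.** *In the fixed hypergraph model, suppose that $\|W^N_d-W_d\|_\square\to0$ for measurable hypergraphons $W_d$. Let $(\pi^\alpha)$ be any equilibrium in the sense of [1]. Let $\pi_N$ be Markov profiles with $\int\|\pi^{\lceil N\alpha\rceil}_{N,t}-\pi_t^\alpha\|\,d\alpha\to0$ for every $t$. Then $\operatorname{avg}_i\Delta^i\to0$, and changing the policies of $o(N)$ vertices yields $\max_i\Delta^i\to0$.*

The averages of $\pi^\alpha$ over the $N$ intervals always qualify, by Lebesgue differentiation. So does $\pi_N^i=\pi^{i/N}$ when $\pi^\alpha$ is piecewise Lipschitz. By Markov's inequality, the first conclusion therefore contains [1, Corollary 2].

For sampled hypergraphs, no correction is needed and the errors are explicit.

**Theorem 4.** *Let $(H,\pi)$ be the $N$-sample of an HMFE for $W$, so that $H$ is distributed as the $N$-sample of $W$. Compute regrets with the sample held fixed. Then*
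$$\max_{e\in\mathcal T_N}\mathbb E\,\Delta^e\le\omega\big(N^{-1/2}\big),\qquad \mathbb E\max_{e\in\mathcal T_N}\Delta^e\le\omega\big(\sqrt{\log N/N}\big).$$

These orders are familiar from classical mean field games [23] and one-shot graphon games [4], respectively. For finite horizons, neither can be improved (Proposition 1).

## IV. EXAMPLES

### A. Hypergraphons

Let $H_N$ consist of the triangles of the random graph $G(N,1/2)$, a standard example [16] that is also used in [1]. Almost surely, Assumption 1 holds with
$$W_3=\mathbf 1\{\alpha_{\{1,2\}},\alpha_{\{1,3\}},\alpha_{\{2,3\}}\le1/2\}.$$
However, no subsequence converges in cut norm, under any ordering of the vertices.

To see this, let $u_N$ be the step function of the graph, so that $W^N$ is a product of three copies of $u_N$. In every ordering, $u_N\to1/2$ in cut norm, and hence $W^N\to1/8$ weakly. Suppose that $\|W^N-V\|_\square\to0$. Then $\int V=1/8$, and testing with three copies of $u_N$ gives $\int(W^N-V)W^N\to0$. But this integral tends to $1/8-1/64$.

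### B. Adaptive dynamics

Equation (3) cannot distinguish the triangle hypergraph from the one with independent triples of density $1/8$. Adaptive dynamics can. Take $k=4$, and let a hyperedge $(i,j,l)$ survive one step with probability equal to the fraction of other vertices $m$ for which $(i,j,m)$ is a hyperedge. This fraction tends to $1/4$ in the first hypergraph and to $1/8$ in the second. The surviving densities are $1/32$ and $1/64$.

More generally, no hypothesis weaker than Assumption 1 serves all games. After enlarging $k$ and giving the longer tuples a dummy color, one can pay each vertex the rooted frequency of any chosen pattern. The average payoff is then the density of that pattern.

### C. Optimality of the rates

Two one-shot games with $k=2$ suffice. Only vertices receive rewards in them. The first bound is of a familiar kind; see [24] for related lower bounds.

**Proposition 1.** *(a) There is a game in which every profile has $\Delta^i\ge(3N)^{-1/2}$ at every vertex.*

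*(b) There is a game on $G(N,1/2)$ with actions $\{0,1\}$ for which always choosing $0$ is an HMFE, and for which the following holds with probability tending to one. In every $\frac1{10}\sqrt{\log N/N}$-Nash equilibrium, all vertices choose $1$ with probability $1-o(1)$.*

Thus the logarithm cannot be removed by approximating the same HMFE with other profiles.

*Proof.* (a) Let the vertex states be independent uniform signs, let $\mathbb U=\{-1,1\}$, and pay vertex $i$ the amount $U^iS_i$, where $S_i=\operatorname{avg}_{j\ne i}X^j$. Every local policy earns zero. An informed vertex earns
$$\mathbb E|S_i|\ge(\mathbb ES_i^2)^{3/2}(\mathbb ES_i^4)^{-1/2}\ge(3N)^{-1/2}.$$

(b) Let $X_0=H$, and let $d_i$ be the degree of $i$ divided by $N-1$. Pay vertex $i$ the amount $U^i\big((d_i-\frac12)^++\operatorname{avg}_{j\ne i}U^j\big)$. In the limit $d_i=1/2$, so always choosing $0$ is an HMFE. If vertex $i$ chooses $1$ with probability $p_i$, then
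$$\Delta^i=(1-p_i)\big((d_i-\tfrac12)^++\operatorname{avg}_{j\ne i}p_j\big).\tag{4}$$

Put $\varepsilon=\frac1{10}\sqrt{\log N/N}$, and let $Q$ count the vertices with $d_i\ge\frac12+2\varepsilon$. The binomial moderate deviation estimate gives
$$\mathbb EQ=N\exp\big(-(8+o(1))N\varepsilon^2\big)=N^{0.92+o(1)}.$$
Two of the events counted by $Q$ are independent given their common edge. That edge changes each conditional probability by a binomial point mass, which is $O(N^{-1/2})$. Hence $\operatorname{Var}Q=O(N)$, and $Q\ge N^{0.9}+1$ with probability tending to one.

In an $\varepsilon$-Nash equilibrium, (4) forces $p_i\ge1/2$ at these $Q$ vertices. Then $\operatorname{avg}_{j\ne i}p_j\ge N^{-0.1}/2$ for every $i$, and (4) gives $1-p_i\le2\varepsilon N^{0.1}\to0$. ∎

## V. CONCLUSION

We have shown that hypergraphon mean field equilibria describe exactly the limits of approximate equilibria in local policies, on every convergent sequence of dense hypergraphs, even when the hypergraph is shaped by the play. Sparse hypergraphs are not covered. We also give no rate under Assumption 1 alone, and do not claim that the infinite-horizon exponent is optimal. Games in which one vertex chooses a separate action for each of its hyperedges, to maximize a single objective, are a natural next step.

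## APPENDIX: PROOFS

### 1. Auxiliary results

The constant $C$ may increase from line to line, also inside $\omega$. We often use the following fact, which is immediate by induction:
$$a_t\le C^{t+1}x+C\sum_{s<t}a_s\ \text{ for all }t\quad\Longrightarrow\quad a_t\le(3C)^{t+1}x.\tag{A1}$$

*Stability.* For two arrays of fields, put $d^f_t=\max_h\|\phi^f_t(h)-\phi'^f_t(h)\|$. With the same marks, the two decoupled dynamics differ only in their transition kernels. Exchanging these one at a time, and using Assumption 2, gives
$$\|F_t(Y[\hat e],\phi[\hat e];h)-F_t(Y[\hat e],\phi'[\hat e];h)\|\le L\sum_{s<t}\sum_{f\subset\hat e}d^f_s,\tag{A2}$$
$$|\bar\Delta^e-\bar\Delta'^e|\le C\sum_{t\in\mathbb T}\gamma^t\min\Big\{1,\sum_{s\le t}\sum_{f\subset e}d_s^f\Big\}.\tag{A3}$$
Fields form a compact metrizable space in the product topology. The probability of a finite history is a finite product of initial, policy and transition probabilities. Hence $F_t$ and $\bar J^e$ are jointly continuous in marks, fields and the deviating policy. By compactness of $\Pi_r$, so is $\bar\Delta^e$ in marks and fields.

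*Finite mean fields.* The mean field of a marked hypergraph $Y$ on $[N]$ is defined recursively by
$$\psi_t^e(h)=\operatorname{avg}_{\hat e}F_t(Y[\hat e],\psi[\hat e];h).\tag{A4}$$
It is continuous in $Y$. For a finite marked hypergraph, $\bar J^e$ and $\bar\Delta^e$ always refer to $\psi$.

*Local equilibria.* Fix local policies for any subset of the agents. Then the others have local policies under which each of them has $\Delta^e_{\rm loc}=0$. For a finite horizon, they play a finite extensive game with perfect recall, which has an equilibrium in behavior strategies by the theorems of Nash and Kuhn [25]. For an infinite horizon, take a limit point of equilibria of the truncated games. It is an equilibrium because the truncated objectives are continuous and converge uniformly.

*Selecting realizations.* Suppose that $Y_N$ are random arrays and that, for each $n$, $Y_N[v]$ converges in law to the $n$-sample of a hypergraphon, where $v$ is an independent uniform $n$-tuple. Then some sequence of realizations converges to that hypergraphon. Indeed, for continuous $\chi$, the mean of $\operatorname{avg}_v\chi(Y_N[v])$ tends to $\mathbb E\chi(G[\iota_n])$. Its second moment tends to the square of this number, by the hypothesis for $2n$ and independence on disjoint vertex sets. So it converges in probability, and it suffices to treat countably many $\chi$.

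The first lemma uses the synchronous coupling of propagation of chaos [26]; compare [12] for uncontrolled adaptive graphs.

**Lemma 1.** *For every marked hypergraph on $[N]$ and every agent $e$,*
$$|\Delta^e-\bar\Delta^e|+|\Delta^e_{\rm loc}-\bar\Delta^e|\le\omega(N^{-1/2}).$$
*Moreover, the game $Z$ and the decoupled system $\tilde Z$ can be coupled so that $\mathbb P(Z_{\le t}[f]\ne\tilde Z_{\le t}[f])\le C^{t+1}N^{-1/2}$ for all $f$ and $t$.*

*Proof.* Give each agent independent uniform inputs for its initial state, its actions and its transitions. Generate both systems from these inputs by quantile functions. Two laws $p,p'$ on $\mathbb X$ then give different outputs with probability at most $|\mathbb X|\,\|p-p'\|$.

Let $e$ use a strategy $\sigma$ in the game. We treat two constructions together. In the first, $\sigma$ is arbitrary and $e$ copies its actions into the decoupled system, so that $\tilde U^e_t=U^e_t$. In the second, $\sigma$ is local and $e$ applies it separately in each system. In both, agreement of the states on a tuple $f$ up to time $t$ implies agreement of the actions on $f$ up to time $t$.

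Fix $f$ and $t$. For each deterministic $h$ and each extension $\hat f$, let $S(\hat f,h)$ be the time-$t$ configuration of the overwritten system defining $F_t$, generated from the same inputs under the original profile. It uses only the inputs of agents $g\subset\hat f$ with $g\not\subset f$. Extensions with disjoint sets of new vertices therefore give independent variables, and two uniform extensions share a new vertex with probability at most $2k^2/N$. By (A4), $\operatorname{avg}_{\hat f}\mathbf 1\{S(\hat f,h)=z\}$ has mean $\psi^f_t(h)(z)$ and variance at most $2k^2/N$. Summing over the at most $|\mathbb S_k|^{t+2}$ pairs $(h,z)$ gives
$$\mathbb E\max_h\big\|\operatorname{avg}_{\hat f}\delta_{S(\hat f,h)}-\psi^f_t(h)\big\|\le C^{t+1}N^{-1/2}.\tag{A5}$$

By autonomy, $\tilde Z_t[\hat f]=S(\hat f,\tilde Z_{\le t}[f])$ holds pathwise unless $e\subset\hat f$ and $e\not\subset f$. This exception concerns a fraction at most $2k/N$ of the extensions. Put
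$$p_t=\max_f\mathbb P(Z_{\le t}[f]\ne\tilde Z_{\le t}[f]),\qquad b_t=\max_f\mathbb E\big\|\nu^f_t-\psi_t^f(\tilde Z_{\le t}[f])\big\|.$$
The maximum in (A5) allows us to insert the random history $\tilde Z_{\le t}[f]$. We obtain
$$p_0=0,\qquad b_t\le2p_t+C^{t+1}N^{-1/2},\qquad p_{t+1}\le p_t+|\mathcal T_k|\,|\mathbb X|\,Lb_t.$$
By (A1), $p_t+b_t\le C^{t+1}N^{-1/2}$. The second construction with $\sigma=\pi^e$ proves the coupling claim.

The expected rewards of $e$ at time $t$ in the two systems differ by at most $\min\{2M,\,2Mp_t+Lb_t\}$. So the objectives differ by at most $\omega(N^{-1/2})$. In the second construction, this says
$$|J^e(\sigma,\pi^{-e})-\bar J^e(\sigma)|\le\omega(N^{-1/2})\qquad\text{for every local }\sigma.$$

In the first construction, condition on all inputs that determine the states up to time $t$, and on the action input of $e$ at time $t$. The other actions and the next states on $e$ in the decoupled system use fresh inputs. Their conditional law depends only on $(\tilde Z_{<t}[e],\tilde X_t[e])$ and $U^e_t$. Thus $e$ controls a Markov decision process whose state is its local history. By the Bellman inequality, its objective in that process is at most the optimal value over local policies. Hence
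$$J^e(\sigma,\pi^{-e})\le\max_{\sigma'\in\Pi_{|e|}}\bar J^e(\sigma')+\omega(N^{-1/2})\qquad\text{for every strategy }\sigma.$$
The last two displays give $\bar\Delta^e-2\omega\le\Delta^e_{\rm loc}\le\Delta^e\le\bar\Delta^e+2\omega$. ∎

The second lemma shows that mean fields can be estimated from samples.

**Lemma 2.** *Let $n\ge2k$ and $e\in\mathcal T_n$.*

*(i) Let $G$ and $\phi$ be the array and mean field of a marked hypergraphon, and let $\psi$ be the mean field of $G[\iota_n]$. For $q\ge2$, the $L^q$ norm of $\max_h\|\psi^e_t(h)-\phi^e_t(h)\|$ is at most $C^{t+1}\sqrt{q/n}$.*

*(ii) Let $Y$ be a marked hypergraph on $[N]$, $N\ge n$, with mean field $\psi_N$. Let $v$ be a uniform $n$-tuple and $\psi$ the mean field of $Y[v]$. The $L^2$ norm of $\max_h\|\psi^e_t(h)-\psi^{v\circ e}_{N,t}(h)\|$ is at most $C^{t+1}n^{-1/2}$.*

*Proof.* If $|e|=k$, all these fields equal the point mass at the last entry of $h$. Assume $r=|e|<k$.

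(i) Consider
$$D_t^e(h)=\operatorname{avg}_{\hat e}F_t(G[\hat e],\phi[\hat e];h)-\phi^e_t(h),$$
with extensions taken in $[n]$. Given $\alpha[e]$, each term of the average has mean $\phi_t^e(h)$, and terms with disjoint sets of new vertices are independent. As in Hoeffding [27], order $[n]\setminus e$ in all possible ways and cut each ordering into blocks of length $k-r$. This writes the average as a convex combination of means of $\lfloor(n-r)/(k-r)\rfloor\ge n/(2k)$ conditionally independent terms. By Hoeffding's inequality, each coordinate of $D^e_t(h)$ has $L^q$ norm at most $C\sqrt{q/n}$.

Let $a_t$ be the maximum over $e$ of the norm in the statement. Summing over histories and coordinates, and using (A2), gives
$$a_t\le C^{t+1}\sqrt{q/n}+L|\mathcal T_k|\sum_{s<t}a_s.$$
Now apply (A1).

(ii) Repeat the argument with $(Y[v],\psi_N[v])$ in place of $(G,\phi)$, conditioning on $v\circ e$. Each term has the required mean by (A4). A fraction at most $2k^2/n$ of the pairs of terms share a new position. Every other pair is distributed as two independent extensions in $[N]$ conditioned to have disjoint sets of new vertices, so its covariance is at most $C/N$. Each coordinate of $D^e_t(h)$ thus has $L^2$ norm at most $Cn^{-1/2}$, and the same recursion applies. ∎

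### 2. Proof of Theorem 1

We use Theorem 2, whose proof below is independent of Theorem 1. Selecting realizations of the samples of $W$ gives hypergraphs $H_N\to W$. Choose profiles $\pi_N$ with $\Delta^e_{\rm loc}=0$ for all $e$. Along a subsequence, $(H_N,\pi_N)$ converges to a marked hypergraphon $(W',\boldsymbol\pi)$, and $W'$ is equivalent to $W$. Theorem 2 gives $\mathbb E\bar\Delta^{\iota_r}=0$ for every $r$. Since $\bar\Delta^e\ge0$, the limit is an HMFE. ∎

### 3. Proof of Theorem 2

Let $Y_N=(H_N,\pi_N)$ have mean field $\psi_N$. We claim that, for a uniform $m$-tuple $w$,
$$(Y_N[w],\psi_N[w])\to(G[\iota_m],\phi[\iota_m])\quad\text{in law}.\tag{A6}$$
Extend $w$ to a uniform $n$-tuple $v$. For fixed $n$, the array $Y_N[v]$ together with its own mean field converges in law to $G[\iota_n]$ together with its own mean field, by continuity of (A4). By Lemma 2, on any finite set of coordinates these mean fields are within $O(n^{-1/2})$ in $L^2$ of $\psi_N[v]$ and $\phi[\iota_n]$, respectively, uniformly in $N$. Letting $N\to\infty$ and then $n\to\infty$ proves (A6).

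Since $\bar\Delta^e$ is bounded and continuous, (A6) gives $\operatorname{avg}_{|e|=r}\bar\Delta^e\to\mathbb E\bar\Delta^{\iota_r}$. Lemma 1 transfers this to $\Delta^e$ and $\Delta_{\rm loc}^e$.

For the empirical measures, Lemma 1 allows us to replace $Z$ by $\tilde Z$. For a fixed history $g$, the variable $\operatorname{avg}_v\mathbf 1\{\tilde Z_{\le t}[v]=g\}$ has variance at most $n^2/N$, because disjoint tuples give independent terms. Its mean is the average of a continuous function of $(Y_N[v],\psi_N[v])$, and tends to $\mu_{n,t}(g)$ by (A6). ∎

### 4. Proof of Theorem 3

The next lemma transfers policies from the limit to the given hypergraphs. Statements of this kind were proved for colorings of graphs by Lovász and Vesztergombi [19], and of uniform hypergraphs by Karpinski and Markó [20]. We need all tuple lengths at once and a compact space of marks, so we give a proof. It uses reference vertices as in Austin [18] and Austin and Tao [21], and the Cauchy–Schwarz argument behind Gowers' box norms [22].

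**Lemma 3.** *If $H_N\to W$, and $(W',\boldsymbol\pi)$ is a marked hypergraphon with $W'$ equivalent to $W$, then there are profiles with $(H_N,\pi_N)\to(W',\boldsymbol\pi)$.*

*Proof.* Generate the array $G$ of $(W',\boldsymbol\pi)$ on the vertex set $\mathbb N\sqcup B$, where $B=\{b_1,b_2,\dots\}$, and let $H$ be its array of colors. Put $B_m=\{b_1,\dots,b_m\}$. For $S\subset\mathbb N$ with $|S|\le k$, let $H^{(S)}$ be the restriction of $H$ to $S\cup B$, with $S$ enumerated increasingly. Let $H^{(<S)}=(H^{(A)})_{A\subsetneq S}$, and define $G^{(S)}$ and $G^{(<S)}$ likewise. Let $\mathcal O_S$ be the $\sigma$-field generated by the labels $\alpha_A$ with $A\not\supseteq S$.

*Step 1: $H^{(S)}$ is independent of $\mathcal O_S$ given $H^{(<S)}$, and the same holds for $G$.*

This is trivial for $S=\emptyset$. Let $S=\{i_1,\dots,i_r\}$, and let $f$ be an $\mathbb I$-valued function of the restriction of $H$ to $S\cup B_m$. For $l\ge m$, let $f_l$ be its conditional expectation given the restrictions of $H$ to the sets $A\cup B_l$, $A\subsetneq S$. By martingale convergence, $f_l\to f_\infty=\mathbb E[f\mid H^{(<S)}]$ in $L^1$. The difference $f-f_l$ is a function of the restriction to $S\cup B_l$. Write it as $g(i_1,\dots,i_r)$, so that it can also be evaluated at other vertices outside $B_l$.

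For $p\le r$, let $u_p$ be a function of finitely many labels whose index sets avoid $i_p$, with $|u_p|\le1$. If $u$ is any such function and $\Phi$ is a bounded function of finitely many labels, then
$$|\mathbb E[u\Phi]|^2\le\mathbb E\big[\mathbb E[\Phi\mid\alpha_A,\ i_p\notin A]^2\big]=\mathbb E[\Phi\Phi'],$$
where $\Phi'$ is $\Phi$ with $i_p$ replaced by a fresh vertex. Apply this for $p=1,\dots,r$ in turn. Step $p$ removes all copies of $u_p$ and doubles the other factors. We obtain
$$\Big|\mathbb E\Big[(f-f_l)\prod_pu_p\Big]\Big|^{2^r}\le\mathbb E\prod_{\epsilon\in\{0,1\}^r}g(i_1^{\epsilon_1},\dots,i_r^{\epsilon_r}),$$
where $i_p^0=i_p$ and the $i_p^1$ are fresh vertices. By exchangeability, we may take $i^1_p=b_{l+p}$.

Every factor with $\epsilon\ne0$ is then bounded by one and is a function of the restriction of $H$ to $A\cup B_{l+r}$ for some $A\subsetneq S$. In the remaining factor we may therefore replace $f$ by $f_{l+r}$. So the right side is at most $\mathbb E|f_{l+r}-f_l|$, which tends to zero. Hence $f-f_\infty$ is orthogonal to all products $\prod_pu_p$. These span a dense subspace of $L^2(\mathcal O_S)$, and $f_\infty$ is $\mathcal O_S$-measurable, so $\mathbb E[f\mid\mathcal O_S]=f_\infty$. A monotone class argument extends this to all bounded functions of $H^{(S)}$. The proof for $G$ is identical.

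*Step 2: the policies can be generated locally from the colors.*

By exchangeability, the conditional law of $G^{(S)}$ given $(H^{(S)},G^{(<S)})$ is a kernel depending only on $r=|S|$. Realize it by a Borel function $q_r$ with an additional uniform argument. Take independent uniform variables $\beta_S$, including $\beta_\emptyset$, independent of the labels. Define recursively
$$G_*^{(S)}=q_{|S|}\big(H^{(S)},G_*^{(<S)},\beta_S\big).$$
We claim that $(H^{(S)},G_*^{(S)})_S$ and $(H^{(S)},G^{(S)})_S$ have the same law, where $S$ ranges over the subsets of $[n]$ of size at most $k$.

List these sets in order of non-decreasing size and argue by induction. The sets before $S$ include its proper subsets, and none of them contains $S$. So the earlier pairs are $\mathcal O_S$-measurable in the original family and $\mathcal O_S\vee\sigma(\beta)$-measurable in the starred family. By Step 1 for $H$, in both families the conditional law of $H^{(S)}$ given the earlier pairs is its law given $H^{(<S)}$.

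Next, $H^{(S)}$ is a function of $G^{(S)}$. By Step 1 for $G$, the law of $G^{(S)}$ given the earlier pairs and $H^{(S)}$ is therefore its law given $(H^{(S)},G^{(<S)})$. This is the kernel used in the starred family, which proves the claim.

Unrolling the recursion, the policies that $G_*^{(S)}$ assigns to the orderings of $S$ form a Borel function
$$\Theta_{|S|}\big(H^{(S)},(\beta_A)_{A\subseteq S}\big).$$
With these policies, $H[\iota_n]$ becomes a marked hypergraph with the law of $G[\iota_n]$.

*Step 3: transfer to $H_N$.*

Let $\Theta_r^m$ be the coordinatewise conditional expectation of $\Theta_r$ given $(\beta_A)_{A\subseteq S}$ and the restriction of $H$ to $S\cup B_m$. Its values are policies by convexity, and $\Theta_r^m\to\Theta_r$ almost surely.

Order $[N]$ uniformly at random. Identify its first $m$ vertices with $B_m$ and the others with $1,\dots,N-m$. Apply the rules $\Theta^m_r$ to $H_N$, and give a fixed policy to each tuple that meets $B_m$. Call the resulting random profile $\pi_{N,m}$.

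An independent uniform $n$-tuple $v$ avoids $B_m$ with probability tending to one. Given its positions in the ordering, $(b_1,\dots,b_m,v)$ is then a uniform $(m+n)$-tuple in $[N]$. The colors on this tuple take finitely many values, so their law converges in total variation to that of the corresponding restriction of $H$. Consequently, as $N\to\infty$, $(H_N,\pi_{N,m})[v]$ converges in law to $H[\iota_n]$ marked by the rules $\Theta^m_r$ and then uniformly permuted. As $m\to\infty$, this law tends to that of $G[\iota_n]$, by Step 2 and exchangeability.

Choose $m=m(N)\to\infty$ slowly enough that convergence holds for every $n$, and select realizations as in Appendix 1. ∎

The last lemma turns small average regret into small regret for all agents.

**Lemma 4.** *Let $(H,\pi)$ be a marked hypergraph on $[N]$ and $\eta>0$. Suppose that $\operatorname{avg}_{|e|=r}\bar\Delta^e\le\eta^{k+1}/|\mathcal T_k|$ for every $r\le k$. Then there is an $\omega(\eta+N^{-1/2})$-Nash equilibrium that differs from $\pi$ on at most a fraction $k2^k\eta$ of the agents of each length.*

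*Proof.* Regrets are at most $2M\sum_t\gamma^t$, so we may assume $k2^k\eta<1$. Let $\mathcal B_k$ be the family of $k$-sets that contain a tuple with $\bar\Delta^e>\eta$. By Markov's inequality, its density is at most $\eta^k$. For $r=k-1,\dots,1$, let $\mathcal B_r$ consist of the $r$-sets $A$ such that $A\cup\{j\}\in\mathcal B_{r+1}$ for more than a fraction $\eta$ of the vertices $j\notin A$. By Markov's inequality again, $\mathcal B_r$ has density at most $\eta^r$.

Call a set or tuple *good* if it contains no member of $\mathcal B_1\cup\dots\cup\mathcal B_k$. Let $S$ be good, possibly empty, with $|S|<k$. If $S\cup\{j\}$ is not good, then $A\cup\{j\}\in\mathcal B_{|A|+1}$ for some $A\subseteq S$. Each $A$ accounts for at most $\eta N$ vertices $j$. For non-empty $A$ this holds because $A\notin\mathcal B_{|A|}$, and for $A=\emptyset$ it is the density bound on $\mathcal B_1$. So at most a fraction $2^k\eta$ of the vertices $j\notin S$ destroy goodness.

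Adding vertices one at a time gives two consequences. At most a fraction $k2^k\eta$ of the tuples of each length are not good. Also, at most this fraction of the extensions of *each* good tuple are not good. In particular, a good tuple $e$ has a good extension, and therefore $\bar\Delta^e\le\eta$.

Keep the policies of the good agents and let all other agents play a local equilibrium. Call the new profile $\pi'$ and its mean field $\psi'$. Agents that are not good have $\Delta_{\rm loc}^e=0$, so their regret is at most $\omega(N^{-1/2})$ by Lemma 1.

For the good agents, let $a_t$ be the maximum of $\|\psi^e_t(h)-\psi'^e_t(h)\|$ over good $e$ and all $h$. On a good extension, every agent is good and every mark is unchanged. Hence (A2) and (A4) give
$$a_t\le2k2^k\eta+L|\mathcal T_k|\sum_{s<t}a_s,$$
and $a_t\le C^{t+1}\eta$ by (A1). By (A3), each good agent has $\bar\Delta'^e\le\eta+\omega(\eta)$. Lemma 1, applied to $(H,\pi')$, completes the proof. ∎

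*Proof of Theorem 3.* Clearly (b) implies (c). Under (c), $W'$ is equivalent to $W$, and Theorem 2 gives $\mathbb E\bar\Delta^{\iota_r}=0$ for all $r$. This is (a).

Assume (a). Lemma 3 gives profiles with $(H_N,\pi_N)\to(W',\boldsymbol\pi)$. By (A6), $\operatorname{avg}_{|e|=r}\bar\Delta^e\to0$ for every $r$. Lemma 4 therefore applies with some $\eta_N\to0$ and yields $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$. They differ from $\pi_N$ on a vanishing fraction of the tuples of each length, so the limit is unchanged. ∎

### 5. Proof of Corollary 1

For each $N$, absorb the normalization of Remark 1 into $\Lambda$. The constants of Assumption 2 remain uniform in $N$, so Lemmas 1 and 4 apply. In the decoupled system, the vertices are independent. Let $m^i_t$ be the state law of vertex $i$. By (A4), $\lambda^i_t=\Lambda\psi^i_t(h)$ does not depend on $h$, and
$$\lambda_{t,d}^{\lceil N\alpha\rceil}=\int W_d^N(\alpha,\boldsymbol\beta)\bigotimes_{j=2}^{k_d}m_t^{\lceil N\beta_j\rceil}\,d\boldsymbol\beta.$$

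For $u_j:\mathbb I\to\mathbb I$, consider the symmetric multilinear form $\int(W^N_d-W_d)\prod_ju_j(\alpha_{\{j\}})$. When all $u_j$ equal $u$, it is bounded by the cut norm, because
$$\prod_ju(\alpha_{\{j\}})=\prod_i\Big(\prod_{j\ne i}u(\alpha_{\{j\}})\Big)^{1/(k_d-1)}.$$
By polarization, the supremum $\delta_N$ of its absolute value, over all $u_j$ and all layers, tends to zero.

Put $a_t=\int\|m_t^{\lceil N\alpha\rceil}-\mu_t^\alpha\|\,d\alpha$ and $b_t=\int\|\lambda_t^{\lceil N\alpha\rceil}-\nu_t^\alpha\|\,d\alpha$. To compare $\lambda$ with (3), first replace $W_d^N$ by $W_d$, splitting the integral over $\alpha$ by sign. Then replace the state laws one at a time. This gives $b_t=O(\delta_N+a_t)$. The dynamics and the hypothesis on $\pi_N$ give $a_0=0$ and $a_{t+1}\le a_t+O(b_t)+o(1)$. By induction, $b_t\to0$ for every $t$.

The policy $\pi^\alpha$ is optimal in the Markov decision process driven by $\nu^\alpha$, also among history-dependent policies. The quantity $\bar\Delta^{\lceil N\alpha\rceil}$ is the regret of $\pi_N^{\lceil N\alpha\rceil}$ in the process driven by $\lambda^{\lceil N\alpha\rceil}$. Exchange transition kernels, rewards and policies one step at a time as in (A3), and integrate over $\alpha$. By dominated convergence in $t$, we get $\operatorname{avg}_i\bar\Delta^i\to0$. Longer tuples have zero regret, so Lemmas 1 and 4 give the two conclusions. ∎

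### 6. Proof of Theorem 4

Let $\phi$ be the mean field of the HMFE and $\psi$ that of its $N$-sample. Put $d_t^f=\max_h\|\psi_t^f(h)-\phi_t^f(h)\|$. Under $\phi$, all decoupled regrets vanish almost surely. By Lemma 1 and (A3),
$$\Delta^e\le\omega(N^{-1/2})+C\sum_{t\in\mathbb T}\gamma^t\min\Big\{1,\sum_{s\le t}\sum_{f\subset e}d^f_s\Big\}.$$
Lemma 2(i) with $q=2$ and Jensen's inequality give the first bound. With $q=2\log N$ and $|\mathcal T_N|\le kN^k$, the same lemma gives
$$\mathbb E\max_fd_s^f\le|\mathcal T_N|^{1/q}\max_f\big(\mathbb E(d_s^f)^q\big)^{1/q}\le C^{s+1}\sqrt{\log N/N}.$$
Inserting this proves the second bound. ∎
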